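# A Semidefinite Fit Gets Competitive Monotonicity Directions for Independent and Well-Conditioned Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a square integrable function on $\mathbb R^d$, not assumed to be monotonic. Each of the $2^d$ choices of monotonicity directions has an error: the squared distance from $f$ to the functions with those directions. Given any finite set of features, we show that a semidefinite extension of least squares returns directions whose error is at most $1+\kappa$ times that of the best monotonic linear combination of the features, over all choices of directions. Here $\kappa=1$ for independent inputs. More generally, the inputs may be coordinatewise monotonic images of a log-concave vector whose potential has Hessian between $\mathbf I$ and $\kappa\mathbf I$.

For bounded outputs and bounded piecewise linear or piecewise constant features, polynomial time and data suffice, up to an additive $\epsilon$. Unless NP $\subseteq$ BPP, the order $\kappa$ is optimal for polynomial time, already for Gaussian inputs. If the Unique Games Conjecture also holds, the factor 2 is optimal for independent inputs.

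For independent inputs, bounded outputs and fixed $\epsilon$, we obtain the factor 2 against all monotonic functions in time $2^{\tilde O(\sqrt d)}$, and $2^{\Omega(\sqrt d)}$ data points are necessary. On the uniform Boolean cube this gives a proper agnostic learner for unate functions with error $4\,\mathrm{opt}+\epsilon$.

## 1 Introduction and Background

A monotonicity constraint can be imposed on a learning model only after a direction has been chosen for every variable. Sill and Abu-Mostafa [23] chose the directions from the signs of a linear regression. Magdon-Ismail and Sill [18] proved that these signs are correct when the target is monotonic and the inputs are independent or have a Mahalanobis density, such as a Gaussian. They asked for efficient methods that cover more input distributions. They also asked, in their Question 1, how much the constrained fit suffers when the directions are wrong.

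A real target is seldom exactly monotonic. There are then no correct directions, only better and worse ones, and the natural score of a choice is the error of the constrained fit. The linear fit can score very badly. Even for independent inputs, a vanishing perturbation of a monotonic target can reverse every sign and cause a constant error (Proposition 2.6). Moreover, the choices for different variables interact, and minimizing the error contains the vertex cover problem (Lemma 4.2). We study how well this minimization can be done efficiently.

Unknown directions have been treated for additive models [9] and Gaussian processes [22]. For an arbitrary Boolean data set, deciding whether any directions are consistent with the data is NP-complete [4]. For independent inputs, monotonic functions can be learned from $2^{\tilde O(\sqrt d)}$ examples [5, 13], but the resulting predictors are not monotonic and do not supply directions.

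The closest algorithmic work is that of Lange and Vasilyan [16]. For *known* directions on the uniform cube, they find a monotonic classifier with error $\mathrm{opt}+\epsilon$ in time $2^{\tilde O(\sqrt d/\epsilon)}$. For unknown directions and an arbitrary target, we know of no earlier algorithm that attains a dimension-free factor in time $2^{o(d)}$, even on the cube.

Our relaxation is a lifting in the style of Lovász and Schrijver [17], rounded by majority as for vertex cover [14]. Its analysis rests on a new inequality for the distance to monotonicity. The nearest relatives of this inequality are the directed isoperimetric inequalities of Khot, Minzer and Safra [15] and the directed Poincaré inequality of Ferreira Pinto [11]. Our proof uses the directed Dirichlet energy of [11] and the classical Bochner identity [3].

### 1.1 Preliminary Definitions and Results

Let $(\mathbf x,y)$ be a random input and output with $E[y^2]<\infty$. The target is $f(\mathbf x)=E[y\mid\mathbf x]$, and $\sigma^2=E[(y-f)^2]$. We write $|\cdot|$ for the Euclidean norm and $\|h\|^2=E|h(\mathbf x)|^2$, also for vector valued $h$. Distances and inner products of functions refer to $\|\cdot\|$. The map $\mathrm{clip}_K$ truncates to $[-K,K]$, and $t_\pm=\max(\pm t,0)$.

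Let $\mathcal C_i^{+}$ be the set of square integrable functions that are non-decreasing in $x_i$, and let $\mathcal C_i^-=-\mathcal C_i^+$. For $\mathbf m\in\{\pm1\}^d$, the functions with monotonicity directions $\mathbf m$ form the set $\mathcal M_{\mathbf m}=\bigcap_i\mathcal C_i^{m_i}$. A function is *unate* if it lies in some $\mathcal M_{\mathbf m}$.

A *model* is a space $\mathcal H=\{\mathbf w^T\Phi:\mathbf w\in\mathbb R^D\}$, where $\Phi=(\Phi_1,\dots,\Phi_D)$ are square integrable features. Define

$$\mathcal E(\mathbf m)=\mathrm{dist}(f,\mathcal M_{\mathbf m})^2,\qquad \mathcal E^*=\min_{\mathbf m}\mathcal E(\mathbf m),\qquad \mathcal E^*_{\mathcal H}=\inf_{g\in\mathcal H\text{ unate}}\|f-g\|^2 .$$

As in [18], the model serves to find directions, which then constrain a more powerful learner. Accordingly, $\mathcal E(\mathbf m)$ refers to all functions with directions $\mathbf m$, not only those in $\mathcal H$.

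**Definition 1.1** *The inputs are $\kappa$-regular if $x_i=T_i(z_i)$, where each $T_i:\mathbb R\to\mathbb R$ is non-decreasing and $\mathbf z$ has a density $e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $\mathbf I\preceq\nabla^2V\preceq\kappa\mathbf I$.*

The $T_i$ may have jumps and flat pieces, so discrete inputs are allowed. All independent inputs are 1-regular. A Gaussian whose covariance has condition number $\kappa$ is $\kappa$-regular. Appendix A lists more examples.

**Definition 1.2 (Semidefinite fit.)** *The variables are $\mathbf w,\mathbf a_1,\dots,\mathbf a_d\in\mathbb R^D$, a symmetric matrix $\mathbf W$, and numbers $\mu_1,\dots,\mu_d$. The constraints, for every $i$, are*

$$\begin{bmatrix}1&\mu_i&\mathbf w^T\\ \mu_i&1&\mathbf a_i^T\\ \mathbf w&\mathbf a_i&\mathbf W\end{bmatrix}\succeq0,\tag{1}$$

$$(\mathbf a_i+\mathbf w)^T\Phi\in\mathcal C_i^+,\qquad(\mathbf a_i-\mathbf w)^T\Phi\in\mathcal C_i^+ .\tag{2}$$

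*The fit minimizes $E[\ell]$, where $\ell=y^2-2y\,\mathbf w^T\Phi+\Phi^T\mathbf W\Phi$. The value of a feasible point is $E[\ell]-\sigma^2$. Its directions are $\hat m_i=\mathrm{sign}(\mu_i)$, with ties broken arbitrarily.*

This is a convex program, and its constraints do not involve $V$, $T_i$ or $\kappa$.

**Lemma 1.3** *Every unate $g=\mathbf w^T\Phi$ gives a feasible point with $\ell=(y-g)^2$, and hence with value $\|f-g\|^2$.*

Proof: If $g$ has directions $\mathbf m$, take $\mu_i=m_i$, $\mathbf a_i=m_i\mathbf w$ and $\mathbf W=\mathbf w\mathbf w^T$. The matrix in (1) is the outer product of $(1,m_i,\mathbf w)$ with itself. The two functions in (2) are $0$ and $2m_ig$. ■

When $\Phi=(1,\mathbf x)$ and the input covariance is invertible, the optimal $\mathbf w$ is the linear fit, $\mathbf W=\mathbf w\mathbf w^T$, and $\hat m_i=\mathrm{sign}(w_i)$ whenever $w_i\ne0$. Thus the method of [18] is the case of linear features.

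### 1.2 Contribution

Our main result is that, for $\kappa$-regular inputs, every target and every model, the semidefinite fit satisfies

$$\mathcal E(\hat{\mathbf m})\le(1+\kappa)\,\mathcal E^*_{\mathcal H}$$

(Theorem 2.1). The factor does not depend on the dimension, the features or the noise.

For bounded outputs and bounded features with computable knots, such as step functions and linear splines, the same guarantee holds up to an additive $\epsilon$ with polynomial time and data (Theorem 3.1). For bounded outputs and any unknown product distribution, a suitable model gives $\mathcal E(\hat{\mathbf m})\le2\mathcal E^*+\epsilon$ in time $2^{\tilde O(\sqrt d/\epsilon^2)}$ (Theorem 3.3). The exponent $\sqrt d$ is necessary (Proposition 3.6).

Under the complexity assumptions listed in Theorem 4.1, the best polynomial time factor is exactly 2 for independent inputs and is $\Theta(\kappa)$ for Gaussian inputs. So the guarantee of [18], which holds for every Gaussian covariance, has no efficient counterpart of this kind for targets that are only close to monotonic. Theorem 4.1 also shows that, under Gap-ETH, a purely additive guarantee requires exponential time.

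### 1.3 Paper Outline

Section 2 proves the main result, and Section 3 treats finite samples. Section 4 proves the hardness results. Section 5 concludes with two questions.

## 2 The Semidefinite Fit Produces Competitive Monotonicity Directions

**Theorem 2.1 (Regular Inputs.)** *Let the inputs be $\kappa$-regular. For every feasible point of the semidefinite fit, $\mathcal E(\hat{\mathbf m})$ is at most $1+\kappa$ times its value. In particular, a minimizer satisfies $\mathcal E(\hat{\mathbf m})\le(1+\kappa)\mathcal E^*_{\mathcal H}$.*

A feasible point supplies, for each $i$, a function that is monotonic in the single variable $x_i$. These $d$ functions differ, but they lie in one ellipsoid $\{h+\mathbf s^T\boldsymbol\gamma:|\mathbf s|\le1\}$. The next theorem says that this is enough.

**Theorem 2.2 (Ellipsoid Inequality.)** *Let the inputs be $\kappa$-regular. Let $h$ and $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_D)$ be square integrable, and let $\mathbf s_1,\dots,\mathbf s_d\in\mathbb R^D$ have length at most 1. For every $\mathbf m$,*

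$$\mathrm{dist}(h,\mathcal M_{\mathbf m})\le\sqrt\kappa\,\Big(\|\boldsymbol\gamma\|+\sum_{i=1}^d\mathrm{dist}\big(h+\mathbf s_i^T\boldsymbol\gamma,\ \mathcal C_i^{m_i}\big)\Big).$$

The quantity $\|\boldsymbol\gamma\|^2$ is the sum of the squared semi-axes of the ellipsoid. For independent inputs the theorem is an exact characterization: $\mathrm{dist}(h,\mathcal M_{\mathbf m})^2$ is the infimum of this sum over ellipsoids centered at $h$ that meet each of the $d$ cones $\mathcal C_i^{m_i}$. For the converse inequality, take $D=1$ and $\gamma_1=g-h$ with $g\in\mathcal M_{\mathbf m}$.

An inequality of Poincaré type adds up one term for each coordinate. It would lose a factor $d$ in Theorem 2.1, because all $d$ corrections may use the same axis.

### 2.1 The Ellipsoid Inequality

The plan is to split the residual of the monotonic fit into $d$ pieces, one for each variable, that cannot cancel each other. We work with functions of $\mathbf z$. Let $H^1$ be the space of $u$ with $\|u\|^2+\|\nabla u\|^2<\infty$, and let $\partial_i^*\psi=-\partial_i\psi+\psi\,\partial_iV$ be the adjoint of $\partial_i$. We need two lemmas, the first of which is the Bochner identity.

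**Lemma 2.3** *For compactly supported $\psi_i,\psi_j\in H^1$,*

$$\langle\partial_i^*\psi_i,\partial_j^*\psi_j\rangle=E[\partial_j\psi_i\,\partial_i\psi_j]+E[\psi_i\psi_j\,\partial_{ij}V].$$

Proof: For smooth functions, use $\partial_i\partial_j^*\psi=\partial_j^*\partial_i\psi+\psi\,\partial_{ij}V$ and take adjoints twice. The general case follows by mollification. ■

Let $\lambda\ge1$, and let $\chi_i:\mathbb R\to[0,1]$ be smooth and compactly supported. Let $u\in H^1$ minimize the continuous, strictly convex and coercive functional

$$\|h-u\|^2+\sum_iE\Big[\lambda(\partial_iu)_-^2+\big(\lambda\chi_i(z_i)+\lambda^{-1}\big)(\partial_iu)^2\Big].\tag{3}$$

The functions $\chi_i$ will account for the flat pieces of $T_i$. Put

$$\phi=h-u,\qquad\theta_i=\lambda\,1[\partial_iu<0]+\lambda\chi_i(z_i)+\lambda^{-1},\qquad v_i=\theta_i\,\partial_iu .$$

Fix a smooth, compactly supported $\zeta:\mathbb R^d\to[0,1]$ equal to 1 near the origin. Put $\zeta_R(\mathbf z)=\zeta(\mathbf z/R)$ and $\phi_i^R=\partial_i^*(\zeta_Rv_i)$.

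**Lemma 2.4**

*(i) $0\le\sum_iE[\theta_i(\partial_iu)^2]=\langle\phi,u\rangle\le\|h\|^2$.*

*(ii) The $\phi_i^R$ are square integrable, and $\sum_i\phi_i^R\to\phi$ in norm as $R\to\infty$.*

*(iii) For any vectors $\mathbf s_i$ of length at most 1, $\ \limsup_{R\to\infty}\|\sum_i\mathbf s_i\phi_i^R\|\le\sqrt\kappa\,\|\phi\|$.*

Proof: The optimality condition for (3) is

$$\langle\phi,q\rangle=\sum_iE[v_i\,\partial_iq]\qquad\text{for all }q\in H^1.\tag{4}$$

(i) Take $q=u$, and note that $\langle h-u,u\rangle\le\|h\|^2$.

(ii) Condition (4) says that $-\mathrm{div}\,\mathbf A(\mathbf z,\nabla u)=\phi-\mathbf v^T\nabla V$ in the weak sense, where

$$A_i(\mathbf z,\mathbf p)=-\lambda(p_i)_-+(\lambda\chi_i(z_i)+\lambda^{-1})p_i .$$

The right side of this equation is locally square integrable. The field $\mathbf A$ is Lipschitz in $\mathbf p$ and satisfies

$$(\mathbf A(\mathbf z,\mathbf p)-\mathbf A(\mathbf z,\mathbf p'))^T(\mathbf p-\mathbf p')\ge\lambda^{-1}|\mathbf p-\mathbf p'|^2,\qquad|\mathbf A(\mathbf z,\mathbf p)-\mathbf A(\mathbf z',\mathbf p)|\le C|\mathbf z-\mathbf z'||\mathbf p|.$$

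These are the bounds needed for the difference quotient proof of interior regularity [8, §§6.3.1, 8.3.1]. Namely, let $D^t$ be a difference quotient and $\xi$ a cutoff. Testing with $D^{-t}(\xi^2D^tu)$ bounds $\xi D^t\nabla u$ in $L^2$, uniformly in $t$. Hence $u\in H^2_{loc}$ and $v_i\in H^1_{loc}$.

Now (4) reads $\phi=\sum_i\partial_i^*v_i$ almost everywhere. Therefore $\sum_i\phi_i^R=\zeta_R\phi-\mathbf v^T\nabla\zeta_R$, which converges to $\phi$.

(iii) Let $\psi_i=\zeta_Rv_i$ and $Q_{ij}=E[\partial_j\psi_i\,\partial_i\psi_j]$. Clearly $Q_{ii}\ge0$. For $j\ne i$, the chain rule gives $\partial_jv_i=\theta_i\,\partial_{ij}u$, because $\chi_i$ depends only on $z_i$. Thus

$$\partial_j\psi_i\,\partial_i\psi_j=\theta_i\theta_j\,(\zeta_R\partial_{ij}u+\partial_iu\,\partial_j\zeta_R)(\zeta_R\partial_{ij}u+\partial_ju\,\partial_i\zeta_R)\ \ge\ -9\lambda^2|\nabla u|^2|\nabla\zeta_R|^2,$$

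where we used $(t+a)(t+b)\ge-(a-b)^2/4$ and $0<\theta_i\le3\lambda$. So every entry satisfies $Q_{ij}\ge-o(1)$ as $R\to\infty$. With $\boldsymbol\psi=(\psi_1,\dots,\psi_d)$,

$$\begin{aligned}
\Big\|\sum_i\mathbf s_i\phi_i^R\Big\|^2&\overset{(a)}=\sum_{i,j}\mathbf s_i^T\mathbf s_j\,Q_{ij}+E\sum_{i,j}\partial_{ij}V\,(\psi_i\mathbf s_i)^T(\psi_j\mathbf s_j)\\
&\overset{(b)}\le\sum_{i,j}|Q_{ij}|+\kappa\,E|\boldsymbol\psi|^2\\
&\overset{(c)}\le\kappa\Big(\sum_{i,j}Q_{ij}+E[\boldsymbol\psi^T\nabla^2V\boldsymbol\psi]\Big)+o(1)\\
&\overset{(d)}=\kappa\Big\|\sum_i\phi_i^R\Big\|^2+o(1).
\end{aligned}$$

Here (a) and (d) are Lemma 2.3; (b) uses $\nabla^2V\preceq\kappa\mathbf I$; and (c) uses $|Q_{ij}|\le Q_{ij}+o(1)$, $\kappa\ge1$ and $\nabla^2V\succeq\mathbf I$. The claim now follows from (ii). ■

Proof: **(Theorem 2.2.)** Reflecting a coordinate preserves $\kappa$-regularity, so assume $\mathbf m=(1,\dots,1)$. Regard functions of $\mathbf x$ as functions of $\mathbf z$. Let $h_i=h+\mathbf s_i^T\boldsymbol\gamma$ and $\beta=\sum_i\mathrm{dist}(h_i,\mathcal C_i^+)$. Let $O_i$ be the open set on which $T_i$ is locally constant. Fix $\eta>0$ and functions $\chi_i$ with compact support in $O_i$.

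Take a nearly closest member of $\mathcal C_i^+$ to $h_i$, clip it at a high level, and mollify it in $\mathbf z$ with a small radius. This gives smooth bounded functions $q_i$ and a number $L$ with

$$\sum_i\|h_i-q_i\|\le\beta+\eta,\qquad0\le\partial_iq_i\le L,\qquad\partial_iq_i=0\ \text{ wherever }\chi_i(z_i)>0 .$$

Where $\chi_i=0$ we have $v_i\le\lambda^{-1}|\partial_iu|$. By Lemma 2.4(i),

$$\langle\phi_i^R,q_i\rangle=E[\zeta_Rv_i\,\partial_iq_i]\le L\lambda^{-1}\|\partial_iu\|\le L\lambda^{-1/2}\|h\| .$$

Since $h=q_i+(h_i-q_i)-\mathbf s_i^T\boldsymbol\gamma$ for every $i$,

$$\Big\langle\sum_i\phi_i^R,h\Big\rangle=\sum_i\langle\phi_i^R,q_i\rangle+\sum_i\langle\phi_i^R,h_i-q_i\rangle-E\Big[\boldsymbol\gamma^T\sum_i\mathbf s_i\phi_i^R\Big].$$

Let $R\to\infty$. Lemma 2.4(iii) bounds the last term. Applied with a single non-zero vector, it also gives $\limsup\|\phi_i^R\|\le\sqrt\kappa\|\phi\|$. Since $\langle\phi,u\rangle\ge0$, we obtain

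$$\|\phi\|^2\le\langle\phi,h\rangle\le dL\lambda^{-1/2}\|h\|+\sqrt\kappa\,\|\phi\|\,(\beta+\eta+\|\boldsymbol\gamma\|).$$

The number $L$ does not depend on $\lambda$. So $\|h-u\|\le\sqrt\kappa(\|\boldsymbol\gamma\|+\beta+2\eta)$ for all large $\lambda$.

Now take $\eta=1/n$, functions $\chi_i$ that equal 1 on compact sets exhausting $O_i$ as $n\to\infty$, and a large enough $\lambda\ge n$. The minimizers $u_n$ are bounded in norm. A subsequence converges weakly to some $u_\infty$ with

$$\|h-u_\infty\|\le\sqrt\kappa(\|\boldsymbol\gamma\|+\beta).$$

By Lemma 2.4(i), $E[(\partial_iu_n)_-^2+\chi_i(\partial_iu_n)^2]\le\|h\|^2/n$. Hence, in the sense of distributions, $\partial_iu_\infty\ge0$ everywhere and $\partial_iu_\infty=0$ on $\{z_i\in O_i\}$.

It remains to express $u_\infty$ as a monotonic function of $\mathbf x$. Redefine $u_\infty(\mathbf z)$ as the upper limit of its Lebesgue averages over the cubes $\mathbf z+[0,1/n]^d$. This changes it only on a null set. The new version is non-decreasing in every variable, and hence finite everywhere. It is also constant in $z_i$ on each component of $O_i$.

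For $t$ in the range of $T_i$, let $S_i(t)$ be a point of the interval $T_i^{-1}(t)$, interior if possible. Then $g(\mathbf x)=u_\infty(S_1(x_1),\dots,S_d(x_d))$ is non-decreasing on the product of the ranges, and $g(\mathbf x)=u_\infty(\mathbf z)$ almost surely. The bounded functions $\mathrm{clip}_Kg$ extend to non-decreasing functions on $\mathbb R^d$ and converge to $g$ in norm. ■

### 2.2 Reading Off the Directions

**Lemma 2.5** *Suppose that (1) holds for every $i$. Then $\mathbf G=\mathbf W-\mathbf w\mathbf w^T\succeq0$. With $h=\mathbf w^T\Phi$ and $\boldsymbol\gamma=\mathbf G^{1/2}\Phi$,*

$$\Phi^T\mathbf W\Phi=h^2+|\boldsymbol\gamma|^2,\qquad\ell=(y-h)^2+|\boldsymbol\gamma|^2 .$$

*Further, there are vectors $\mathbf s_i$ of length at most 1 such that*

$$\hat m_i\,(h+\mathbf s_i^T\boldsymbol\gamma)=\frac{(\mathbf a_i+\hat m_i\mathbf w)^T\Phi}{1+|\mu_i|}.\tag{5}$$

Proof: Let $\mathbf c_i=\mathbf a_i-\mu_i\mathbf w$. The Schur complement of the first entry of (1) is

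$$\begin{bmatrix}1-\mu_i^2&\mathbf c_i^T\\ \mathbf c_i&\mathbf G\end{bmatrix}\succeq0 .$$

So $\mathbf G\succeq\mathbf c_i\mathbf c_i^T\succeq0$, and the first two identities follow by expansion. It also follows that $\mathbf c_i=\mathbf G^{1/2}\mathbf s_i'$ with $|\mathbf s_i'|\le1$. Since $\mathbf a_i+\hat m_i\mathbf w=\mathbf c_i+\hat m_i(1+|\mu_i|)\mathbf w$, equation (5) holds with $\mathbf s_i=\hat m_i\mathbf s_i'/(1+|\mu_i|)$. ■

Proof: **(Theorem 2.1.)** By Lemma 2.5, the value is $\|f-h\|^2+\|\boldsymbol\gamma\|^2$. By (2) and (5), $h+\mathbf s_i^T\boldsymbol\gamma\in\mathcal C_i^{\hat m_i}$ for every $i$. Theorem 2.2 and the Cauchy–Schwarz inequality give

$$\mathcal E(\hat{\mathbf m})\le\big(\|f-h\|+\sqrt\kappa\,\|\boldsymbol\gamma\|\big)^2\le(1+\kappa)\big(\|f-h\|^2+\|\boldsymbol\gamma\|^2\big).$$

The last assertion follows from Lemma 1.3. ■

### 2.3 A Counterexample for the Linear Fit

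The linear fit does not compete with nonlinear monotonic functions, within any constant factor.

**Proposition 2.6** *For uniform inputs on $[0,1]^d$, there are targets with $|f|\le4$ and $\mathcal E^*\le3/d$ for which the directions of the linear fit have error at least $1/5$, for all large $d$.*

Proof: Let $g=1[\max_ix_i>1-1/d]$ and $f=g-\frac6d\sum_i(x_i-\frac12)$. Then $g$ is monotonic and $\|f-g\|^2=3/d$. Direct integration gives

$$\mathrm{cov}(f,x_i)=\frac{(1-1/d)^d-1}{2d}<0,$$

so the linear fit makes every direction negative. If $q$ is non-increasing in every variable, then $\mathrm{cov}(g,q)\le0$ by Harris's inequality. Hence $\|f-q\|\ge\sqrt{\mathrm{var}(g)}-\sqrt{3/d}$. Finally, $\mathrm{var}(g)\to e^{-1}(1-e^{-1})>1/5$. ■

## 3 The Semidefinite Fit on a Finite Sample

From now on $|y|\le1$. We are given $N$ independent data points, and $\hat E$ denotes the sample average.

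### 3.1 Convergence of the Sample Fit

Write $\mathbf x^{i\to t}$ for $\mathbf x$ with $x_i$ replaced by $t$. We assume that $|\Phi_k|\le1$ and that the model *has $J$ knots*. This means that, for each $\mathbf x$ and $i$, we can compute $t_1\le\dots\le t_J$ with the following property. For every $h\in\mathcal H$, the function $t\mapsto h(\mathbf x^{i\to t})$ is monotonic on each $[t_j,t_{j+1}]$ and constant on $(-\infty,t_1]$ and on $[t_J,\infty)$.

Step functions qualify, with one knot in each cell. So do bounded continuous piecewise linear features, and arbitrary features on the Boolean cube. Running times count each evaluation of the features or the knots as one step.

The largest decrease of $h$ along the line through $\mathbf x$ in dimension $i$ is

$$\mathrm{drop}_i(h)(\mathbf x)=\sup_{t\le t'}\big[h(\mathbf x^{i\to t})-h(\mathbf x^{i\to t'})\big],$$

and the supremum is attained at a pair of knots. We replace (2) by a bound on the sample average of the penalty

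$$\Pi=(\Phi^T\mathbf W\Phi-1)_++\sum_i\Big[\mathrm{drop}_i\big((\mathbf a_i+\mathbf w)^T\Phi\big)+\mathrm{drop}_i\big((\mathbf a_i-\mathbf w)^T\Phi\big)\Big].$$

Given $B\ge1$ and $0<\tau<1$, the *sample fit* minimizes $\hat E[\ell]$, to within $\tau$, subject to (1), $\mathrm{tr}\,\mathbf W\le B^2$ and $\hat E[\Pi]\le\tau$.

The feasible set is convex and bounded. It contains a ball of radius $1/\mathrm{poly}(D,d,1/\tau)$ around the point with $\mathbf W=\mathbf I/(2D)$ and all other variables zero. So the ellipsoid method [12] computes the sample fit in time polynomial in $N,D,d,J$ and $\log(B/\tau)$.

We allow comparison functions that are only nearly bounded and nearly unate. The *defect* of $g\in\mathcal H$ is

$$\min_{\mathbf m}E\Big[(g^2-1)_++2\sum_i\mathrm{drop}_i(m_ig)\Big].$$

It vanishes if $g$ is unate and $|g|\le1$.

**Theorem 3.1 (Sample Fit.)** *Let the inputs be $\kappa$-regular and $|y|\le1$. Let the model have features bounded by 1 and $J$ knots. Let $0<\epsilon,\delta<1$ and $\tau=(\epsilon/(30d))^4$. Fix any $g=\mathbf w_0^T\Phi$ with $|\mathbf w_0|\le B$ and defect at most $\delta\tau/3$. If $N$ is at least a fixed polynomial in $D,d,\log J,1/\epsilon$ and $\log(1/\delta)$, then with probability at least $1-\delta$ the sample fit satisfies*

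$$\mathcal E(\hat{\mathbf m})\le(1+\kappa)\big(\|f-g\|^2+\epsilon\big).$$

We first record the uniform convergence that we need.

**Lemma 3.2** *For such $N$, with probability at least $1-\delta/3$, the sample averages of $\min(\ell,9)$ and $\min(\Pi,1)$ are within $\tau$ of their expectations, simultaneously for all points satisfying (1).*

Proof: Both functions take values in $[0,9]$. The program has $P=O(D^2+dD)$ variables. At a fixed data point, $\ell$ is affine in these variables, and $\Pi$ is a maximum of at most $K=2J^{4d}$ affine functions of them.

For $n\ge P$ data points with thresholds, the pattern of thresholds exceeded is therefore determined by the signs of $nK$ affine functions. There are at most $(CnK/P)^P$ such patterns. So both classes have pseudo-dimension $O(P\log K)$.

A bounded class of pseudo-dimension $p$ converges uniformly to within $\tau$, with failure probability $\delta$, on $O((p\log(1/\tau)+\log(1/\delta))/\tau^2)$ points [1]. ■

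Proof: **(Theorem 3.1.)** Let $\bar g=\mathrm{clip}_1g$ and $r=\|f-\bar g\|$. Then $r\le\min(2,\|f-g\|)$, and

$$(y-g)^2\le(y-\bar g)^2+2(g^2-1)_+ .$$

Build a point from $g$ as in Lemma 1.3, using the directions that attain its defect. Its expected penalty equals the defect. By Markov's inequality, it is feasible with probability at least $1-\delta/3$. By Hoeffding's inequality, $\hat E[(y-\bar g)^2]\le\sigma^2+r^2+\tau$ with probability at least $1-\delta/3$.

Assume these two events and that of Lemma 3.2. The point built from $g$ has objective at most $\sigma^2+r^2+3\tau$. Hence the sample fit satisfies

$$E[\min(\ell,9)]\le\sigma^2+r^2+5\tau,\qquad E[\min(\Pi,1)]\le2\tau .$$

Apply Lemma 2.5 to the sample fit, and put $h_i=h+\mathbf s_i^T\boldsymbol\gamma$. The set $A=\{\Pi\le\sqrt\tau\}$ has probability at least $1-2\sqrt\tau$. On $A$ we have $h^2+|\boldsymbol\gamma|^2\le2$, so $\ell<9$ and $|h_i|\le2$. Therefore

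$$\|f-1_Ah\|^2+\|1_A\boldsymbol\gamma\|^2=E[1_A\ell+1_{A^c}y^2]-\sigma^2\le r^2+7\sqrt\tau .$$

By (5), $\mathrm{drop}_i(\hat m_ih_i)\le\sqrt\tau$ on $A$. The function

$$q_i(\mathbf x)=\hat m_i\sup_{t\le x_i}\mathrm{clip}_2\big(\hat m_ih_i(\mathbf x^{i\to t})\big)$$

lies in $\mathcal C_i^{\hat m_i}$, is bounded by 2, and is within $\sqrt\tau$ of $h_i$ on $A$. So $\|q_i-1_Ah_i\|^2\le9\sqrt\tau$. Theorem 2.2, applied to $1_Ah$ and $1_A\boldsymbol\gamma$, gives

$$\sqrt{\mathcal E(\hat{\mathbf m})}\le\|f-1_Ah\|+\sqrt\kappa\big(\|1_A\boldsymbol\gamma\|+3d\tau^{1/4}\big)\le\sqrt{1+\kappa}\,\big(r+6d\tau^{1/4}\big).$$

Finally, $6d\tau^{1/4}=\epsilon/5$, and $(r+\epsilon/5)^2\le r^2+\epsilon$ because $r\le2$. ■

### 3.2 Sample Complexity Against All Monotonic Functions

For independent inputs, one model of subexponential dimension approximates every bounded unate function.

**Theorem 3.3 (Independent Input Variables.)** *Let the inputs be independent, with arbitrary unknown marginals. Let $|y|\le1$ and $0<\epsilon<1/2$. With time and data $\exp\big(O(\sqrt d\,\epsilon^{-2}\log^2(d/\epsilon))\big)$, one can find directions that satisfy $\mathcal E(\hat{\mathbf m})\le2\mathcal E^*+\epsilon$ with probability at least $0.9$.*

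The approximation below follows [5, 13]. The additional point is that the defect is small.

**Lemma 3.4** *Let the inputs be independent. Partition each axis into at most $J$ intervals, each of which is a single point or has probability at most $\epsilon^2/d$. Take as features all products of at most $k$ indicators of these intervals. Let $g$ be unate with $|g|\le1$, and let $0<\beta<1$. If $k\ge\sqrt d\,\epsilon^{-2}\log(15dJ/(\beta\epsilon))$, then some $g'\in\mathcal H$ has $\|g-g'\|\le5\epsilon$, defect at most $\beta$, and coefficients bounded by $2^k$.*

Proof: Assume that $g$ is non-decreasing. Fix a knot in each interval, and let $g_1(\mathbf x)$ be the value of $g$ after every coordinate is moved to the knot of its interval. On any axis-parallel line, the oscillations of $g$ on the intervals sum to at most 2. Moving one coordinate at a time gives $E|g-g_1|\le2\epsilon^2$, so $\|g-g_1\|\le2\epsilon$.

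Let $g_1=\sum_Sg^S$ be the Hoeffding decomposition [19, Chapter 8]. Its terms are orthogonal, $g^S$ depends only on the variables in $S$, and $|g^S|\le2^{|S|}$. Let $x_i'$ be an independent copy of $x_i$, and let $r_i=E[\mathrm{sign}(x_i-x_i')\mid x_i]$, with $\mathrm{sign}(0)=0$. The $r_i$ are independent, centered and bounded by 1. By monotonicity,

$$\sum_S|S|\,\|g^S\|^2=\frac12\sum_iE\big[(g_1(\mathbf x)-g_1(\mathbf x^{i\to x_i'}))^2\big]\le\sum_iE\big|g_1(\mathbf x)-g_1(\mathbf x^{i\to x_i'})\big|=2\Big\langle g_1,\sum_ir_i\Big\rangle\le2\sqrt d .$$

Let $\rho=1-\epsilon^2/\sqrt d$ and $g_2=\sum_S\rho^{|S|}g^S$. This is the average of $g_1$ after each variable is resampled with probability $1-\rho$. So $g_2$ is non-decreasing and bounded by 1. Since $(1-\rho^{|S|})^2\le(1-\rho)|S|$, we have $\|g_1-g_2\|^2\le2\epsilon^2$.

Let $g'$ consist of the terms of $g_2$ with $|S|\le k$, and let $e=g_2-g'$. Then $\|e\|\le\rho^k\le\epsilon$, which gives $\|g-g'\|\le5\epsilon$.

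For fixed $t$, the functions $g^S(\mathbf x^{i\to t})$ with $i\in S$ are the Hoeffding terms of $g_1(\mathbf x^{i\to t})-E_{x_i}g_1$, which is bounded by 2. So $\|e(\mathbf x^{i\to t})\|\le3\rho^k$ for every $t$. Also,

$$\mathrm{drop}_i(g')\le2\max_j|e(\mathbf x^{i\to t_j})|,\qquad(g'^2-1)_+\le2|e|+e^2 .$$

Hence the defect is at most $15dJ\rho^k\le\beta$. ■

Proof: **(Theorem 3.3.)** Draw $\mathrm{poly}(d/\epsilon)$ preliminary points. Partition each axis into the observed values and the open intervals that remain. By the Dvoretzky–Kiefer–Wolfowitz inequality, all the open intervals have probability at most $\epsilon^2/d$, except with probability $0.05$.

Since $|f|\le1$, some unate $g$ with $|g|\le1$ has $\|f-g\|^2\le\mathcal E^*+\epsilon$. Let $\delta=0.05$, and apply Lemma 3.4 with $\beta=\delta\tau/3$. Then apply Theorem 3.1 to $g'$, with $\kappa=1$, $D\le(dJ+1)^k$ and $B=2^k\sqrt D$. This gives $\mathcal E(\hat{\mathbf m})\le2\mathcal E^*+O(\epsilon)$ in the stated time. Rescale $\epsilon$. ■

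**Corollary 3.5 (Classification.)** *In Theorem 3.3, let $y\in\{\pm1\}$, and let $\mathrm{opt}$ be the infimum of the error probabilities of unate classifiers. With probability at least $0.9$, some classifier with directions $\hat{\mathbf m}$ has error probability at most $4\,\mathrm{opt}+\epsilon$. If $\mathbf x$ is uniform on $\{\pm1\}^d$ and $y$ is any Boolean function of $\mathbf x$, then such a classifier can be constructed, with probability at least $2/3$, in time $2^{\tilde O(\sqrt d/\epsilon^2)}$.*

Proof: Let $q\in\mathcal M_{\hat{\mathbf m}}$ with $|q|\le1$, and draw $t\in[-1,1]$ with density $1-|t|$. The classifier $\mathrm{sign}(q-t)$ errs at $(\mathbf x,y)$ with probability at most $(y-q)^2/2$. So we can come arbitrarily close to the error bound

$$\tfrac12\big(\sigma^2+\mathcal E(\hat{\mathbf m})\big)\le\sigma^2+\mathcal E^*+\epsilon/2 .$$

On the other hand, every unate classifier $g$ has $4P[g\ne y]=E[(y-g)^2]\ge\sigma^2+\mathcal E^*$. This proves the first claim.

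For the second, reflect the variables according to $\hat{\mathbf m}$ and use [16, Theorem 1]. From uniform examples of any Boolean function, that algorithm constructs a monotonic classifier whose error is within $O(\epsilon)$ of the best possible. It takes time $2^{\tilde O(\sqrt d/\epsilon)}$ and fails with probability at most $2^{-d}$. Rescale $\epsilon$, and treat $d\le2$ by enumeration. ■

The dependence on $d$ is essentially optimal, even if a much larger factor is allowed. The proof uses Talagrand's random formula [24] as an address, in the manner of [6].

**Proposition 3.6** *There is $c>0$ such that the following holds for uniform inputs on $\{\pm1\}^d$ and large $d$. Any procedure that achieves $\mathcal E(\hat{\mathbf m})\le cd\,\mathcal E^*+c$ with probability $0.9$, for every conditional distribution of $y\in\{\pm1\}$, needs $2^{c\sqrt d}$ data points.*

Proof: Split the variables into $n=\lceil d/2\rceil$ address variables and $r=\lfloor d/2\rfloor$ others, $x_1,\dots,x_r$. Let $s=\lfloor\sqrt n\rfloor$, and choose $2^s$ random conjunctions, each of $s$ unnegated address variables. Consider an address whose number of $+1$ entries is within $\sqrt n$ of $n/2$. It satisfies each conjunction with probability $\Theta(2^{-s})$, and so it satisfies exactly one with probability $\Omega(1)$.

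Let $A_j$ be the set of addresses satisfying only the $j$th conjunction, and let $p_j\le2^{-s}$ be its probability. We can fix the conjunctions so that $p=\sum_jp_j\ge p_0$, a positive constant.

Choose $\mathbf m\in\{\pm1\}^r$ and indices $i(j)\in\{1,\dots,r\}$ uniformly and independently. Let $f=-1$ where no conjunction holds, and $f=1$ where at least two hold. On $A_j$, let

$$f=\frac12m_{i(j)}x_{i(j)}-\frac1{2r}\sum_im_ix_i .$$

Without the last sum $f$ is unate, so $\mathcal E^*\le1/(4r)$.

Suppose that $N\le2^{s/3}$. With probability $1-o(1)$, no $A_j$ is visited twice. In that case, averaging over the $i(j)$ makes the labels in $\bigcup_jA_j$ independent fair coins. So the data are independent of $\mathbf m$.

Let $Q$ be the sum of $p_j$ over the unvisited $j$ with $\hat m_{i(j)}\ne m_{i(j)}$. Then $Q\le p$ and $E[Q]=p/2-o(1)$, so $Q\ge p/4$ with probability at least $1/3-o(1)$. At each address counted in $Q$, the coefficient of $x_{i(j)}$ in $f$ has magnitude $(1-1/r)/2$ and a sign that $\hat{\mathbf m}$ forbids. By Parseval's identity, $\mathcal E(\hat{\mathbf m})\ge Q/5$ for large $d$. For small $c$ this contradicts the guarantee. ■

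## 4 The Factor Cannot Be Substantially Improved

Call a randomized algorithm an *$\alpha$-selector* if, in the setting of Section 3.1, it runs in time polynomial in $D,d,J,B,1/\epsilon$ and achieves

$$\mathcal E(\hat{\mathbf m})\le\alpha\|f-g\|^2+\epsilon$$

with probability $0.9$. Here $g$ is the best unate function $\mathbf w^T\Phi$ with $|g|\le1$ and $|\mathbf w|\le B$. For fixed $\kappa$, Theorem 3.1 gives a $(1+\kappa)$-selector for $\kappa$-regular inputs.

**Theorem 4.1 (Hardness.)**

*(i) Assume NP $\not\subseteq$ BPP and the Unique Games Conjecture. For $\alpha<2$, there is no $\alpha$-selector for uniform inputs on $\{\pm1\}^d$.*

*(ii) Assume NP $\not\subseteq$ BPP. There is $c>0$ such that, for every large $\kappa$, there is no $c\kappa$-selector for Gaussian inputs whose covariance has condition number at most $\kappa$.*

*(iii) Assume the randomized Gap Exponential Time Hypothesis (Gap-ETH). There is $\epsilon>0$ such that no algorithm running in time $2^{o(d)}$ achieves $\mathcal E(\hat{\mathbf m})\le\mathcal E^*+\epsilon$ with probability $0.9$, for uniform inputs on $\{\pm1\}^d$ and $|y|\le1$.*

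We use three known facts.

(F1) Under the Unique Games Conjecture, for each $\alpha<2$ there is a $\Delta$ such that approximating minimum vertex cover within $\alpha$ on graphs of degree at most $\Delta$ is NP-hard under randomized reductions [2]. A recent preprint [20] proves the factor 2 NP-hard for general graphs. We need bounded degree, so we keep the hypothesis.

(F2) Consider formulas with three distinct variables in each clause and at most five occurrences of each variable. For some $c_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fraction $c_0$ of the clauses [10].

(F3) Under randomized Gap-ETH [7], the linear size reductions of [21] give $\Delta$ and $c_0>0$ for which no $2^{o(n)}$ time algorithm approximates minimum vertex cover within an additive $c_0n$ on $n$-vertex graphs of degree at most $\Delta$.

In the two constructions below we take $y=f(\mathbf x)$, and we normalize afterwards.

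### 4.1 Independent Input Variables

Take a simple graph with $n$ vertices, none of them isolated, and minimum vertex cover size $\mathrm{vc}$. Fix $b\ge2$. Give each edge its own $2b-1$ uniform $\pm1$ variables. One endpoint *wants* all of them to be $+1$, and the other wants all of them to be $-1$.

Let $g_v$ be the indicator that all variables on all edges at $v$ are as $v$ wants, scaled so that $\|g_v\|=1$. Let $f=\sum_vg_v$, and let $\mathcal H$ be spanned by $1$ and the $g_v$.

Given $\mathbf m$, an endpoint *loses* an edge if at least $b$ of the directions on that edge are opposite to what it wants. Exactly one endpoint loses each edge. So the set $U(\mathbf m)$ of vertices that lose some edge is a vertex cover.

**Lemma 4.2** *$\mathcal E^*_{\mathcal H}\le\mathrm{vc}$, and $\mathcal E(\mathbf m)\ge(1-2^{-b})\,|U(\mathbf m)|$ for every $\mathbf m$.*

Proof: Let $U$ be a minimum cover. The function $g=\sum_{v\notin U}g_v+\sum_{v\in U}E[g_v]$ is unate, because the vertices outside $U$ share no variables. Distinct $g_v$ are independent or have disjoint supports, so their covariances are non-positive. Hence $\|f-g\|^2\le|U|$.

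For each $v\in U(\mathbf m)$, pick a lost edge $e(v)$ and a set $S_v$ of $b$ opposing variables on it. Put $\phi_v=g_v-E_{S_v}g_v$, where $E_{S_v}$ averages over these variables. For $q\in\mathcal M_{\mathbf m}$, the setting of $S_v$ that $v$ wants minimizes $q$. So $\langle q,\phi_v\rangle\le0$. Also, $\langle g_v,\phi_v\rangle=\|\phi_v\|^2=1-2^{-b}$.

Let $u\ne v$. If $u\notin e(v)$, then $g_u$ does not depend on $S_v$, so $\langle g_u,\phi_v\rangle=0$. If $u\in e(v)$, then $g_u$ and $\phi_v$ have disjoint supports, because of the other $b-1$ variables on that edge.

For distinct $u,v\in U(\mathbf m)$ we have $e(u)\ne e(v)$, so $u\notin e(v)$ or $v\notin e(u)$. In either case $\langle\phi_u,\phi_v\rangle=0$. Thus $\phi=\sum_v\phi_v$ satisfies

$$\langle f-q,\phi\rangle\ge(1-2^{-b})|U(\mathbf m)|=\|\phi\|^2,$$

and the Cauchy–Schwarz inequality finishes the proof. ■

Proof: **(Theorem 4.1(i) and (iii).)** Let the degree be at most $\Delta$, and treat $b$ and $\Delta$ as constants.

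For (i), scale the features to be bounded by 1, and divide $f$ and $g$ by $n2^{b\Delta}$. Run an $\alpha$-selector with an inverse polynomial $\epsilon$. By Lemma 4.2, the cover $U(\hat{\mathbf m})$ has size at most $(\alpha\,\mathrm{vc}+o(1))/(1-2^{-b})$. For large $b$ this contradicts (F1).

For (iii), let $F=(f-E[f])/\sqrt n$. The $g_v$ are bounded and have a dependency graph of degree at most $\Delta$. So $E[F^4]=O(1)$ and $\|F-\mathrm{clip}_KF\|=O(1/K)$. Use the target $\mathrm{clip}_K(F)/K$. Each $\mathcal M_{\mathbf m}$ is invariant under positive scaling and the addition of constants. The additive guarantee and Lemma 4.2 therefore give

$$\sqrt{(1-2^{-b})|U(\hat{\mathbf m})|/n}\le\sqrt{\mathrm{vc}/n}+O(1/K)+K\sqrt\epsilon .$$

Choose $b$ large, then $K$ large, and then $\epsilon$ small. Since $d=O(n)$, this contradicts (F3). ■

### 4.2 Gaussian Densities

Take a formula as in (F2), with $n$ clauses, and let $0<\eta\le1$. Let $\boldsymbol\omega$ be a vector of independent standard normal coordinates: $x_j$ for each variable, $z_k$ for each clause, and $\xi_{kl}$ for each literal $l$ of clause $k$. Write $l(\mathbf x)=x_j$ for a positive literal of variable $j$, and $l(\mathbf x)=-x_j$ for a negative one. Put

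$$t_{kl}=z_k+\eta\,\xi_{kl},\qquad u_{kl}=t_{kl}-l(\mathbf x).$$

The inputs are the $x_j$ and the $u_{kl}$. The covariance of $(\mathbf x,\mathbf t)$ has eigenvalues in $[\eta^2,4]$. The linear map from $(\mathbf x,\mathbf t)$ to $(\mathbf x,\mathbf u)$ and its inverse have norm at most $1+\sqrt5$. So the input covariance has condition number at most $440/\eta^2$.

Let $\psi=\mathrm{clip}_1$. The features are the $\psi(t_{kl})$ and $\psi(u_{kl})$, which are piecewise linear in the inputs. The target is

$$f=\frac13\sum_{k,l}\psi(t_{kl})+\frac1\eta\sum_{k,l}\psi(u_{kl}).$$

Given $\mathbf m$, set variable $j$ to true if $x_j$ has positive direction. Let $K(\mathbf m)$ be the number of clauses that this assignment violates.

**Lemma 4.3** *If the formula is satisfiable, then $\mathcal E^*_{\mathcal H}\le2\eta^2n$. For every formula and every $\mathbf m$, $\mathcal E(\mathbf m)\ge c_1K(\mathbf m)$, where $c_1>0$ is an absolute constant.*

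Proof: Given a satisfying assignment, pick a true literal $l(k)$ in each clause. Since $t_{kl}=u_{kl}+l(\mathbf x)$, the function

$$g=\sum_k\psi(t_{k\,l(k)})+\frac1\eta\sum_{k,l}\psi(u_{kl})$$

is unate in the inputs. The difference $f-g$ is a sum of $n$ independent centered terms, each of norm at most $\sqrt2\,\eta$. This proves the first claim.

Now let $k$ be a violated clause. Let $\mathcal N$ be the set of at most 13 clauses that share a variable with $k$, including $k$ itself. Call a coordinate of $\boldsymbol\omega$ *local* if it is an $x$, $z$ or $\xi$ belonging to a clause of $\mathcal N$.

We construct a vector $\mathbf v$ with entries in $\{0,\pm1\}$, supported on the local coordinates. We also construct a box that confines each local coordinate to within $1/4$ of either 0 or 3. They will have two properties: moving $\boldsymbol\omega$ along $\mathbf v$ moves no input against its direction in $\mathbf m$, and $\partial_{\mathbf v}f\le-1$ on the box.

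*Case 1: some $u_{k'l}$ with $k'\in\mathcal N$ has negative direction.* Let $\mathbf v$ decrease $\xi_{k'l}$, and center the box at 0. The only input that moves is $u_{k'l}$, at rate $-\eta$. On the box $|u_{k'l}|<1$, so $\partial_{\mathbf v}f\le-1$.

*Case 2: all these inputs have positive direction.* Let $\mathbf v$ decrease $z_k$ and the three quantities $l(\mathbf x)$ of clause $k$, and increase $z_{k'}$ for the other $k'\in\mathcal N$. The three literals are false, so their $x_j$ move in their own directions. The $u_{kl}$ stay fixed, and each other $u_{k'l}$ moves at rate 0, 1 or 2. Center the box at 3 for these $z_{k'}$, and at 0 for the other local coordinates. On the box, the terms of $f$ belonging to the other clauses of $\mathcal N$ are saturated, and $|t_{kl}|<1$. So $\partial_{\mathbf v}f=-1$.

Let $\chi\ge0$ be a product of translates of one fixed smooth bump, with one factor for each local coordinate, supported in the box. Put $\phi_k=\partial_{\mathbf v}\chi-(\mathbf v^T\boldsymbol\omega)\chi$. If $\varphi$ is the standard normal density, then

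$$\langle q,\phi_k\rangle=\int q\;\partial_{\mathbf v}(\chi\varphi)\,d\boldsymbol\omega .$$

Integrate by parts along the lines parallel to $\mathbf v$. This gives $E[\phi_k]=0$ and $\langle f,\phi_k\rangle\ge E[\chi]=\Omega(1)$. It also gives $\langle q,\phi_k\rangle\le0$ for every $q\in\mathcal M_{\mathbf m}$, because such a $q$ is non-decreasing along $\mathbf v$.

Further, $\|\phi_k\|=O(1)$, and each $\phi_k$ shares coordinates with only $O(1)$ others. None of these constants depends on $\eta$. Summing over the violated clauses gives a function $\phi$ with $\langle f-q,\phi\rangle=\Omega(K(\mathbf m))$ and $\|\phi\|^2=O(K(\mathbf m))$. The second claim follows by the Cauchy–Schwarz inequality. ■

Proof: **(Theorem 4.1(ii).)** Take $\eta^2=440/\kappa$, and divide $f$ and $g$ by $4n/\eta$. Run a $c\kappa$-selector with an inverse polynomial $\epsilon$. If the formula is satisfiable, Lemma 4.3 gives $K(\hat{\mathbf m})\le(880cn+1)/c_1$. For a small absolute constant $c$ and large $n$, this is less than $c_0n$, which contradicts (F2). ■

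## 5 Conclusion

For $\kappa$-regular inputs, one convex program replaces the search over $2^d$ directions at the cost of a factor $1+\kappa$ relative to the best unate function in the model. The target need not be monotonic, and the input distribution need not be known. Under the assumptions of Theorem 4.1, no polynomial time method improves the factor for independent inputs, or its order for Gaussian inputs.

Our procedures return directions. We obtain an efficient construction of the final constrained predictor only in the Boolean setting of Corollary 3.5. Also, the optimality of the factor 2 concerns polynomial time. For the running time of Theorem 3.3, Theorem 4.1 excludes only the factor 1. We leave two questions.

**Question 1** *What is the best constant in place of 4 in Corollary 3.5 that can be achieved in time $2^{\tilde O(\sqrt d)}$ for fixed $\epsilon$?*

**Question 2** *Does Theorem 2.2 hold with a dimension-free constant for other dependent inputs, such as Ising models at high temperature? The proofs of Theorems 2.1 and 3.1 use $\kappa$-regularity only through that inequality, so both would extend at once.*

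## A Some Regular Input Distributions

| Inputs | $\kappa$ | Choice of $\mathbf z$ and $T_i$ |
|---|---|---|
| Independent, with arbitrary marginals | $1$ | Standard normal $\mathbf z$; quantile maps |
| Gaussian | Condition number of the covariance, or of the correlation matrix | Rescaled inputs; affine maps |
| Gaussian copula with continuous, ordinal or binary marginals | Condition number of the latent correlation matrix | Rescaled latent vector; quantile maps |
| Density $e^{-U}$ with $0\prec a\mathbf I\preceq\nabla^2U\preceq b\mathbf I$ | $b/a$ | $\mathbf z=\sqrt a\,\mathbf x$; linear maps |
| Independent blocks, the $j$th being $\kappa_j$-regular | $\max_j\kappa_j$ | Concatenate the latent vectors |
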